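\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\bt}{\bar\tau}
\newcommand{\cax}{c_{\mathrm{ax}}}
\DeclareMathOperator{\dist}{dist}

\title{When the marginals cap the second order parameter:\\ lower bounds for estimating the residual dependence index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of the residual dependence index $\eta$ are commonly analysed under a second order condition that holds uniformly up to the coordinate axes, with a parameter $\tau$ that is treated as free. For $\eta<1$ we show that the first order limit constrains $\tau$. If this limit vanishes at the axes with exponent $\gamma<1$, then $\tau\le\bt=(1-\eta)\gamma/(1-\gamma)$, and every $\tau\in(0,\bt)$ occurs. The same ceiling applies to the remainder of every finite linear expansion that is uniform up to the axes, under Pareto, Fr\'echet or shifted Fr\'echet standardisation. When such a limit has a density of power type, we determine local minimax rates for $\eta$. Under a uniform second order bound, no estimator improves on $n^{-\bt/(1+2\bt)}$, even with known marginals. Suppose that the limit model is also exact on a horn-shaped region, with the largest exponent that the marginals allow. The same rate is then minimax among all estimators based on the minimum of the two rank-standardised components, whereas another rank estimator attains $n^{-1/2}$. For the limit function of a positively correlated Gaussian pair, the slower rate is $n^{-(1-\eta)}$.
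\end{abstract}

{\scriptsize\noindent\textbf{KEY WORDS AND PHRASES:}} Asymptotic independence, bias reduction, copula, minimax lower bound, ranks, second order regular variation, tail dependence coefficient

\section{Introduction}

Two asymptotically independent variables may still be large together far more often than independent ones. The residual dependence index of \citet{LT96,LT97} measures this effect, and bias is the main difficulty in estimating it. \citet{IBNW} approach the difficulty through the marginals. They shift the unit Fr\'echet standardisation by $1/2$, build a class of gradient estimators on the minimum of the standardised components, and subtract the leading bias. This raises the question of how much could be gained from a better standardisation, or from corrections of ever higher order. We show that for many limit models the marginals themselves restrict the gain, and we determine by how much.

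Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair with continuous marginal distribution functions $F_1,F_2$. Put $(U_i,V_i)=(1-F_1(X_i),1-F_2(Y_i))$. The distribution function $Q$ of this pair is a copula, and joint extremes correspond to points near the origin. We use the same letter for a distribution function and its measure.

\subsection{Background}

The Ledford--Tawn model states that $Q(tx,ty)/\alpha(t)\to c(x,y)$ as $t\downarrow0$, where $c$ is homogeneous of order $\kappa=1/\eta$. Its usual refinement is
\begin{equation}\label{SO}
\lim_{t\downarrow0}\frac{Q(tx,ty)/\alpha(t)-c(x,y)}{\beta(t)}=K(x,y),\qquad x,y\ge0,\quad\text{uniformly on }x^2+y^2=1 .
\end{equation}
Here $\beta(t)\to0$ with ultimately constant sign, $K$ is neither constant nor a multiple of $c$, and $\alpha$ and $|\beta|$ are regularly varying at zero with indices $\kappa$ and $\kappa\tau$, $\tau\ge0$. The condition comes from \citet{DDFH} and is (2.8) in \citet{IBNW}. Uniformity on the quarter circle is also assumed by \citet{GG13} and \citet{LEV21}.

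Let $R_i$ and $S_i$ be the ranks of $U_i$ and $V_i$, and put $M_i=R_i\vee S_i$. The pseudo-observables of \citet{IBNW} are
\[
Z_i^{(n)}=\frac12-\frac1{\log\{1-M_i/(n+1)\}} .
\]
Any other common standardisation of the two marginals also produces a function of $M_i$. We call an estimator \emph{diagonal} if it is a function of $(M_1,\dots,M_n)$. This covers the rank-based Hill estimator, the estimators of \citet{Peng99} and \citet{GG13}, and the gradient estimators. It also covers any bias correction or threshold choice computed from the pseudo-observables.

The first order theory is well developed. \citet{RL09} give a spectral representation of $c$, while \citet{MR04} and \citet{dHZ11} construct distributions with prescribed limits; see also \citet{Sib26}. Closest to our starting point, \citet{DR15} show that a hidden angular measure with much mass near the axes can produce unexpectedly heavy marginal tails. Rates of convergence are known in particular models, such as the logarithmic rates for Gaussian and inverted max-stable laws in \citet{DDFH} and \citet{LEV21}. \citet{BVZ19} compare second order parameters for block maxima and threshold exceedances, and \citet{Liu26} shows that rates for sums require control near the boundary. For a univariate tail index, the minimax rate $n^{-\tau/(1+2\tau)}$ is due to \citet{HW84}, with refinements by \citet{Drees01} and \citet{CK15}. We know of no earlier determination of the rates compatible with a given $c$, and of no lower bound that separates diagonal estimators from other rank estimators.

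\subsection{Our contribution}

Throughout, $\eta<1$ and $c$ is continuous. Let $\gamma\in[0,1]$ be the exponent with which $c$ vanishes at the axes, as defined in \eqref{ceiling}, and let $\bt=(1-\eta)\gamma/(1-\gamma)$.

\medskip\noindent\textbf{(i)} For every $c$ we construct a copula that approximates it uniformly within a factor 2 of the best possible error, at all levels $t\le1/2$ at once. Condition \eqref{SO} forces $\tau\le\bt$, and each $\tau\in(0,\bt)$ is attained. The ceiling persists if the marginals are given another standardisation with a Pareto-type tail and any finite number of further terms is added to the uniform expansion.

\medskip\noindent\textbf{(ii)} For $0<\gamma<1$ and a limit with a density of power type, we prove that $n^{-\bt/(1+2\bt)}$ is a local minimax barrier in two senses. It binds all estimators if only a uniform second order bound is assumed. It still binds all diagonal estimators if the model is, in addition, exact on a horn with the largest possible exponent. In that case a rank estimator that avoids the axes converges at rate $n^{-1/2}$, so the reduction to the pseudo-observables costs a power of $n$. The lower bound is proved for the dependent, rank-based variables $Z_i^{(n)}$ themselves.

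\medskip
The ceiling is finite for every product limit $x^{\theta_1}y^{\theta_2}$ with $1/2<\eta<1$. These include the limits of positively correlated Gaussian pairs and of smooth inverted max-stable laws. It is infinite for the Frank and Ali--Mikhail--Haq examples of \citet{IBNW}, which have $\gamma=1$.

\subsection{Organisation of the paper}

Section~\ref{Sec:Rates} determines the attainable rates of convergence, and Section~\ref{Sec:Minimax} gives the minimax results. Section~\ref{Sec:Basic} states the two general tools behind them. All proofs are in Section~\ref{Sec:Proofs}.

\section{Attainable rates: Ledford--Tawn meets Fr\'echet--Hoeffding}\label{Sec:Rates}

A copula satisfies $Q(x,y)\le x\wedge y$, but a limit function need not satisfy any bound of this kind. The following example shows the consequence.

\begin{example}\label{Ex}
Let $c(x,y)=(xy)^\theta$ with $\theta=1/(2\eta)\in(1/2,1)$. This is the limit of the Gaussian copula with correlation $2\eta-1$. Every copula has $|c-Q|\ge(c-x\wedge y)_+$. Maximising over $x$ at $y=t$ gives
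\[
\sup_{[0,t]^2}|c-Q|\ge(1-\theta)\,(\theta t)^{\theta/(1-\theta)} .
\]
Relative to $c(t,t)=t^\kappa$, this error has order $t^{\kappa\bt}$ with $\bt=(1-\eta)/(2\eta-1)$. Equality holds for $Q=\min\{x,y,(xy)^\theta\}$, the extreme value copula with stable tail dependence function $\max\{u,v,\theta(u+v)\}$.
\end{example}

\subsection{Assumptions}

A \emph{limit function of order $\kappa=1/\eta>1$} is a continuous function $c$ on $[0,\infty)^2$ that vanishes on the axes, is 2-increasing, is homogeneous of order $\kappa$ and has $c(1,1)=1$. No smoothness is required. With $\cax(w)=c(w,1)\vee c(1,w)$, define its \emph{axis exponent} and its \emph{ceiling} by
\begin{equation}\label{ceiling}
\gamma=\sup\bigl\{g\in[0,1]:\cax(w)=O(w^g)\text{ as }w\downarrow0\bigr\},\qquad
\bt=\frac{(1-\eta)\gamma}{1-\gamma}\in[0,\infty].
\end{equation}
We write $\|\cdot\|$ for the supremum norm on $[0,1]^2$, and measure the failure of $c$ to be Lipschitz by
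\[
\omega(z)=\max_{u,v\in[0,1]^2}\bigl\{c(u)-c(v)-z|u-v|_1\bigr\},\qquad z>0 .
\]
By continuity, $\omega(z)\to0$ as $z\to\infty$. For a point $(x,y)$ put $r=x\vee y$ and $w=(x\wedge y)/r$. The \emph{horn} with exponent $b>1$ is
\[
\mc H_b=\{(x,y):0<r\le1/4,\ x\wedge y\ge r^b\}.
\]
It widens as $b$ increases.

\subsection{The fastest rate and the ceiling}

\begin{theorem}\label{Thm:Best}
Let $c$ be a limit function of order $\kappa>1$ and let $\ell>0$. Every copula $Q$ satisfies
\[
\Bigl\|\frac{Q(t\,\cdot)}{\ell t^\kappa}-c\Bigr\|\ge\frac12\,\omega\bigl(t^{1-\kappa}/\ell\bigr),\qquad0<t\le1 .
\]
There is a copula for which the left-hand side equals $\omega(t^{1-\kappa}/\ell)$ for all $t\le1/2$.
\end{theorem}

\begin{theorem}\label{Thm:Ceiling}
Let $c$ be a limit function of order $\kappa>1$.
\begin{enumerate}
\item[(i)] If a copula satisfies \eqref{SO} with limit $c$, then $\tau\le\bt$.
\item[(ii)] For each $\tau\in(0,\bt)$, some copula satisfies \eqref{SO} with limit $c$ and parameter $\tau$.
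\item[(iii)] If a copula agrees with $\ell c$ as a measure on $\mc H_b$, for some $\ell>0$, then $b\le\kappa(1+\bt)$.
\end{enumerate}
\end{theorem}

We make no claim about \eqref{SO} at the endpoint $\tau=\bt$. Part (i) does not by itself restrict bias reduction, since a slowly decaying term might be identified and removed, leaving a much smaller remainder. The next theorem excludes this.

\begin{theorem}\label{Thm:AllOrders}
Let $c$ be a limit function of order $\kappa>1$ and let $Q$ be a copula. Let $h_1,h_2:[0,1]\to[0,1]$ satisfy $h_i(x)\le Cx$, and suppose that for some $\alpha(t)>0$
\[
c_t(x,y):=Q\bigl(h_1(tx),h_2(ty)\bigr)/\alpha(t)\longrightarrow c(x,y),\qquad t\downarrow0,
\]
pointwise on $[0,1]^2$. Suppose also that there are bounded functions $K_0,\dots,K_J$ and arbitrary real functions $\beta_0,\dots,\beta_J$ with
\[
\Bigl\|c_t-\sum_{j=0}^J\beta_j(t)K_j\Bigr\|=O(t^{\kappa\tau}).
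\]
Then $\tau\le\bt$.
\end{theorem}

The Pareto, Fr\'echet and shifted Fr\'echet standardisations correspond to $h_i(x)=x$, $1-e^{-x}$ and $1-e^{-2x/(2-x)}$. The functions $\beta_j$ need not be regularly varying, and the $K_j$ need not be continuous.

\begin{remark}
Theorems 2.2 and 3.1 of \citet{IBNW} use $m$ upper order statistics. They assume \eqref{SO} and $\sqrt m\,B(n/m)=O(1)$, where $|B|$ is regularly varying with index $-(\eta\wedge\tau)$. By Theorem~\ref{Thm:Ceiling}, when $\gamma<1$ their rate $m^{-1/2}$ is never smaller than $n^{-\bt/(1+2\bt)-o(1)}$. A product limit with $1/2<\eta<1$ has $\gamma\le1/(2\eta)$, so that
\[
\bt\le\frac{1-\eta}{2\eta-1},\qquad\frac{\bt}{1+2\bt}\le1-\eta,
\]
with equality in the symmetric case. For such limits with $\eta>1/\sqrt2$ we have $\bt<\eta$. The regime $\tau\ge\eta$, in which the term that they attribute to the shift is of leading order, is then empty.
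\end{remark}

\section{Limits of reduced bias estimation}\label{Sec:Minimax}

The extremal copula in Example~\ref{Ex} has $Q(t,t)=t^\kappa$ exactly. The ceiling therefore does not bound the bias of a diagonal estimator at each individual copula. We now show that it does bound the minimax risk.

Fix a limit function $c_0$ of order $\kappa_0>1$, and assume the following.

\medskip\noindent\textbf{(D)} For some $\gamma\in(0,1)$ and $A\geq1$, the measure $c_0$ has a density that is at most $Ar^{\kappa_0-2}w^{\gamma-1}$ everywhere, and at least $A^{-1}r^{\kappa_0-2}w^{\gamma-1}$ on a sector adjacent to one of the axes.

\medskip\noindent
Then $\gamma$ is the axis exponent of $c_0$. Product limits with $1/2<\eta<1$ satisfy (D) with $\gamma=\theta_1\wedge\theta_2$. Let $\bt$ be the ceiling of $c_0$, and put
\[
a=\kappa_0(1+\bt)=\frac{\kappa_0-\gamma}{1-\gamma}.
\]
Fix $\ell_0,\delta>0$, both smaller than a positive constant that depends only on $c_0$. Let $\mc N_n$ be the set of pairs $(\ell,c)$, with $c$ a limit function of some order $\kappa$ and axis exponent $\gamma$, such that
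\[
\ell_0/2\le\ell\le2\ell_0,\qquad\|c-c_0\|\le\delta,\qquad|\kappa-\kappa_0|\le1/\log n .
\]
For $\tau>0$, let $\mc U_n(\tau)$ be the class of copulas that satisfy, for some $(\ell,c)\in\mc N_n$, the uniform second order bound
\begin{equation}\label{envelope}
|Q(x,y)-\ell c(x,y)|\le r^{\kappa_0(1+\tau)},\qquad r\le1/4 .
\end{equation}
Let $\mc E_n\subset\mc U_n(\bt)$ be the subclass in which, moreover, the measures $Q$ and $\ell c$ agree on $\mc H_a$. By Theorems~\ref{Thm:Ceiling} and~\ref{Thm:AllOrders}, any fixed $\tau>\bt$, or any fixed horn exponent above $a$, would make the corresponding class empty for large $n$.

We call $v_n$ the \emph{minimax rate} of a family of estimators over classes $\mc C_n$ if two statements hold. Some member of the family has $\hat\eta-\eta=O_p(v_n)$ uniformly over $\mc C_n$. For some $\zeta>0$, with the infimum taken over the family,
\[
\liminf_{n\to\infty}\ \inf_{\hat\eta}\ \sup_{Q\in\mc C_n}P_Q\bigl(|\hat\eta-\eta|\ge\zeta v_n\bigr)\ge1/4 .
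\]

\begin{theorem}\label{Thm:Uniform}
Assume (D) and let $0<\tau\le\bt$. Over $\mc U_n(\tau)$ the minimax rate is $n^{-\tau/(1+2\tau)}$, both for diagonal estimators and for all estimators with known marginals.
\end{theorem}

The perturbation in the proof is of the kind used by \citet{HW84}. The additional point is that it fits inside a copula for every $\tau$ up to the ceiling. Under \eqref{envelope} alone, then, diagonal estimators lose nothing in rate. This changes when the model is accurate away from the axes.

\begin{theorem}\label{Thm:Horn}
Assume (D). Over $\mc E_n$:
\begin{enumerate}
\item[(i)] the minimax rate of diagonal estimators is $n^{-\bt/(1+2\bt)}$;
\item[(ii)] the minimax rate is $n^{-1/2}$, both for rank estimators and for all estimators with known marginals.
\end{enumerate}
\end{theorem}

\begin{remark}
For $c_0=(xy)^{1/(2\eta_0)}$ with $1/2<\eta_0<1$, the rate in (i) is $n^{-(1-\eta_0)}$. At the value $\eta_0=0.77$, which \citet{IBNW} estimate for nearby rain gauges, such a limit would give $n^{-0.23}$. The estimator in (ii) compares the numbers of rank pairs in a rectangle $B\subset\mc H_a$ and in $B/2$. It is the ratio estimator of \citet{Peng99} moved away from the axes. Off-diagonal counts are also used by \citet{LEV21}.
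\end{remark}

\begin{remark}
The proof of (i) uses the fact that $c$ is unknown: the least favourable limits have no mass in a thin sector around the diagonal. We do not prove (i) for a model in which $c$ is known to be exactly of product form.
\end{remark}

\section{Basic results}\label{Sec:Basic}

The first result says that the greatest Lipschitz minorant of a bivariate distribution function is again a distribution function. In each variable the operation is the departure map of a queue with priorities, as used by \citet{FM07} in another setting.

\begin{theorem}\label{Thm:Minorant}
Let $F$ be continuous and 2-increasing on $[0,\infty)^2$, and zero on the axes. Then
\[
G(u)=\min_{0\le v\le u}\{F(v)+|u-v|_1\}
\]
is 2-increasing, zero on the axes, and 1-Lipschitz in each variable.
\end{theorem}

The second result compares two sampling laws through a statistic that is unaffected by a move applied to pairs of observations. We shall apply it to the exchange of one coordinate between two observations, which is the basic move for tables with fixed margins \citep{DS98}. The proof uses the projection of \citet{Hoeff48}. The bound does not grow with $n$.

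\begin{theorem}\label{Thm:Exchange}
Let $\psi(z,z')$, $z,z'\in[0,1]^2$, be integrable with integral zero. Put $D_1(z)=\int\psi(z,z')\,dz'$ and $D_2(z')=\int\psi(z,z')\,dz$. Suppose that $f^s=f^0+s(D_1+D_2)$ is a probability density for each $s\in[0,1]$, and that, with $0/0=0$,
\[
I^2:=\sup_{0\le s\le1}\iint\frac{\psi(z,z')^2}{f^s(z)f^s(z')}\,dz\,dz'<\infty .
\]
Let $n\ge2$ and let $\Phi(z_1,\dots,z_n)\in[0,1]$ be measurable. Assume that, for all $i\ne j$ and all values of the other arguments,
\begin{equation}\label{orth}
\iint\Phi(z_1,\dots,z_n)\,\psi(z_i,z_j)\,dz_i\,dz_j=0 .
\end{equation}
Then $|E_1\Phi-E_0\Phi|\le2I$, where $E_s$ refers to $n$ independent draws from $f^s$.
\end{theorem}

\section{Proofs}\label{Sec:Proofs}

We begin with two lemmas and the results of Section~\ref{Sec:Basic}. The letter $C$ denotes constants that may change from line to line.

\begin{lemma}\label{Lem:Complete}
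Let $\nu$ be a measure on $[0,1/2]^2$ with total mass $\mu$ and marginal densities $p_1,p_2\le1$. Adding to $\nu$ the measure with density
\begin{equation}\label{fill}
2\{1-p_1(x)\}\one\{x\le\tfrac12<y\}+2\{1-p_2(y)\}\one\{y\le\tfrac12<x\}+4\mu\,\one\{x,y>\tfrac12\}
\end{equation}
on $[0,1]^2$ gives a copula, which we call the completion of $\nu$.
\end{lemma}

\begin{proof}
The first marginal density is $p_1+(1-p_1)=1$ for $x\le1/2$, and $2(1/2-\mu)+2\mu=1$ for $x>1/2$. The second is treated in the same way.
\end{proof}

\begin{lemma}\label{Lem:Axis}
Let $c$ be a limit function of order $\kappa>1$ and let $\rho>0$.
\begin{enumerate}
\item[(a)] We have $\rho\le\kappa\bt$ if and only if $\gamma\ge\rho/(\rho+\kappa-1)$. This holds if, for arbitrarily small $\varepsilon>0$, there is a $C$ such that, for all $w\in(0,1]$ and all small $t$,
\[
\cax(w)\le C\bigl(wt^{1-\kappa-\varepsilon}+t^{\rho-\varepsilon}\bigr).
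\]
\item[(b)] If $\rho<\kappa\bt$, then $\omega(t^{1-\kappa})=o(t^\rho)$ as $t\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The equivalence follows from $\kappa\bt=(\kappa-1)\gamma/(1-\gamma)$. For the second claim, take $t=w^{1/(\rho+\kappa-1)}$ to obtain $\cax(w)\le2Cw^{(\rho-\varepsilon)/(\rho+\kappa-1)}$.

(b) Choose $g$ with $\rho/(\rho+\kappa-1)<g<\gamma$, so that $\cax(w)\le Cw^g$ on $(0,1]$. Let $0\le x'<x\le1$ and $y\le1$. Monotonicity and homogeneity give $c(x',1)\ge c(x',x'/x)=(x'/x)^\kappa c(x,1)$. Since $c$ is 2-increasing,
\[
c(x,y)-c(x',y)\le c(x,1)-c(x',1)\le\kappa\,\frac{x-x'}{x}\,c(x,1)\le C(x-x')^g .
\]
The same holds in the second variable. Hence $\omega(z)\le2\sup_{h\geq0}(Ch^g-zh)=O(z^{-g/(1-g)})$. Finally, $(\kappa-1)g/(1-g)>\rho$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm:Minorant}}]
The function $F$ is non-negative and non-decreasing. Replacing $v$ by $v\wedge u$ increases neither $F(v)$ nor $|u-v|_1$, so the minimum may be taken over all $v\ge0$. Thus $G$ is an infimum of 1-Lipschitz functions. It vanishes on the axes because $0\le G\le F$.

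Put $LF(x,y)=\min_{0\le v\le x}\{F(v,y)+x-v\}$, which is continuous. We obtain $G$ by applying $L$ in the first variable and then in the second. It therefore suffices to show that $LF$ is 2-increasing. Fix $x<x'$ and $y<y'$, and write $H(v)=F(v,y)-v$ and $\tilde H(v)=F(v,y')-v$. The required inequality is
\[
\min_{[0,x']}\tilde H+\min_{[0,x]}H\ \ge\ \min_{[0,x]}\tilde H+\min_{[0,x']}H .
\]
Let the left-hand side equal $\tilde H(v')+H(v)$, with $v'\le x'$ and $v\le x$. If $v'\le v$, the same two points are admissible on the right. If $v'>v$, then $\tilde H(v')+H(v)\ge\tilde H(v)+H(v')$ because $\tilde H-H$ is non-decreasing, and the exchanged points are admissible on the right.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm:Exchange}}]
Fix $s$, write $f=f^s$, and put
\[
\Psi(z,z')=\frac{\psi(z,z')}{f(z)f(z')},\qquad\Psi^\circ(z,z')=\Psi(z,z')-\frac{D_1(z)}{f(z)}-\frac{D_2(z')}{f(z')} .
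\]
Since $I<\infty$, the numerators vanish almost everywhere that their denominators do. Under $f\otimes f$ the kernel $\Psi$ has mean zero, and the two subtracted terms are its conditional means. Hence $\Psi^\circ$ has conditional mean zero given either argument, and its second moment is at most $I^2$. It follows that
\[
E_s\Bigl(\sum_{i\ne j}\Psi^\circ(z_i,z_j)\Bigr)^2\le2n(n-1)I^2 .
\]
By \eqref{orth}, $E_s[\Phi\,\Psi(z_i,z_j)]=0$ for $i\ne j$. Summing over all such pairs gives
\[
\frac{d}{ds}E_s\Phi=E_s\Bigl[\Phi\sum_{i=1}^n\frac{(D_1+D_2)(z_i)}{f(z_i)}\Bigr]=-\frac1{n-1}E_s\Bigl[\Phi\sum_{i\ne j}\Psi^\circ(z_i,z_j)\Bigr].
\]
The absolute value is at most $\{2n/(n-1)\}^{1/2}I\le2I$. Now integrate over $s$.
\end{proof}

\subsection{Proofs for Section \ref{Sec:Rates}}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm:Best}}]
Put $z=t^{1-\kappa}/\ell$. The function $Q_t=Q(t\,\cdot)/(\ell t^\kappa)$ is $z$-Lipschitz for $|\cdot|_1$. Therefore $c(u)-c(v)-z|u-v|_1\le2\|Q_t-c\|$, which is the lower bound.

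Apply Theorem~\ref{Thm:Minorant} to $F=\ell c$. The restriction of $G$ to $[0,1/2]^2$ has marginal densities at most one, so its completion is a copula equal to $G$ on that square. For $u\in[0,1]^2$, homogeneity gives
\[
c(u)-\frac{G(tu)}{\ell t^\kappa}=\max_{0\le v\le u}\{c(u)-c(v)-z|u-v|_1\}\ge0 .
\]
As before, the restriction $v\le u$ does not change the maximum. The supremum over $u$ is therefore $\omega(z)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm:Ceiling}}]
(i) We may assume $\tau>0$. On the quarter circle $K$ is a uniform limit of continuous functions, and so is bounded. At $u=(w,1)/\sqrt{1+w^2}$ with $w\le1$, we have $Q(tu)\le tw$ and $c(u)\ge2^{-\kappa/2}c(w,1)$. Using also the reflected point, we obtain for small $t$
\[
\cax(w)\le C\{wt/\alpha(t)+|\beta(t)|\}.
\]
By regular variation, Lemma~\ref{Lem:Axis}(a) applies with $\rho=\kappa\tau$.

(ii) Put $\rho=\kappa\tau$ and $b=\kappa+\rho$, and let $G$ be the minorant of $c$. The function $G/2+(x\wedge y)^b/(2b)$ is 2-increasing and 1-Lipschitz in each variable on $[0,1/2]^2$. Let $Q$ be its completion. By the preceding proof and Lemma~\ref{Lem:Axis}(b), $G=c+o(r^b)$. Hence, locally uniformly on $[0,\infty)^2$,
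\[
Q(tx,ty)=\tfrac12t^\kappa\bigl\{c(x,y)+t^\rho(x\wedge y)^b/b+o(t^\rho)\bigr\}.
\]
Thus \eqref{SO} holds with $\alpha(t)=Q(t,t)$, $\beta(t)=t^\rho$ and $K=\{(x\wedge y)^b-c\}/b$.

(iii) We may assume $\rho=b-\kappa>0$. For small $w$ put $t=(w/2)^{1/(b-1)}$. The rectangle $(tw/2,tw]\times(tw,t]$ lies in $\mc H_b$, and its mass under any copula is at most $tw$. Since $c(w,w)=w^\kappa$,
\[
c(w,1)-c(w/2,1)\le wt^{1-\kappa}/\ell+w^\kappa\le Cw^{\rho/(\rho+\kappa-1)} .
\]
Sum this over $w,w/2,w/4,\dots$, using continuity at the axis, and repeat the argument for $c(1,w)$. We obtain $\gamma\ge\rho/(\rho+\kappa-1)$, and Lemma~\ref{Lem:Axis}(a) concludes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm:AllOrders}}]
We show that any finite expansion yields an extrapolation formula with fixed coefficients. Formulae of this kind are used for bias correction by \citet{FHM15}.

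Assume $\rho=\kappa\tau>0$. Let $Tv=v(\cdot/2)$, a linear operator of norm one on the bounded functions on $[0,1]^2$. Put $q_j(x,y)=Q(h_1(2^{-j}x),h_2(2^{-j}y))$ and $\alpha_j=\alpha(2^{-j})$, so that $q_{j+1}=Tq_j$. Convergence at $(1,1)$ and $(1/2,1/2)$ gives $\alpha_{j+1}/\alpha_j\to2^{-\kappa}$.

Call a finite-dimensional space $\mc V$ of bounded functions \emph{admissible} if
\[
\limsup_{j\to\infty}\dist(q_j,\mc V)^{1/j}\le2^{-\kappa-\rho}.
\]
The span of $K_0,\dots,K_J$ is admissible. Take an admissible $\mc V$ of least dimension, let $v_j\in\mc V$ be a best approximation to $q_j$, and put $e_j=v_{j+1}-Tv_j$. Then $\limsup\|e_j\|^{1/j}\le2^{-\kappa-\rho}$.

We claim that $T\mc V\subset\mc V$. Let $\mc V_1=\{v\in\mc V:Tv\in\mc V\}$. The seminorms $\dist(v,\mc V_1)$ and $\dist(Tv,\mc V)$ on $\mc V$ have the same kernel, so they are equivalent. Hence $\dist(v_j,\mc V_1)\le C\|e_j\|$, and $\mc V_1$ is admissible. Minimality gives $\mc V_1=\mc V$.

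Choose $\rho'\in(0,\rho)$ such that $\vartheta=2^{-\kappa-\rho'}$ is not the modulus of an eigenvalue of $T$ on $\mc V$. This excludes only finitely many values of $\rho'$. Split $\mc V=\mc V_+\oplus\mc V_-$ into the invariant subspaces belonging to eigenvalues of modulus above and below $\vartheta$, and denote components by superscripts. Since $e_j=O(\vartheta^j)$,
\[
v_j^-=T^jv_0^-+\sum_{i<j}T^{j-1-i}e_i^-=O(\vartheta^j).
\]
On $\mc V_+$ the operator $T$ is invertible, and its inverse has spectral radius below $1/\vartheta$. The series $v=v_0^++\sum_{i\ge0}T^{-i-1}e_i^+$ therefore converges, and
\[
v_j^+=T^jv-\sum_{i\ge j}T^{j-1-i}e_i^+=T^jv+O(\vartheta^j).
\]
Consequently $\|q_j-T^jv\|=O(\vartheta^j)=o(\alpha_j)$, and $T^jv/\alpha_j\to c$ pointwise.

The span of $v,Tv,T^2v,\dots$ is finite-dimensional, hence closed under pointwise limits. So $c=\sum_{i=0}^Na_iT^iv$ for some constants $a_i$. Applying $T^j$ and using homogeneity,
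\[
2^{-j\kappa}c=\sum_{i=0}^Na_iq_{j+i}+O(\vartheta^j)\qquad\text{uniformly on }[0,1]^2 .
\]
The uniform marginals give $q_j(x,y)\le C2^{-j}(x\wedge y)$. Hence $\cax(w)\le C(wt^{1-\kappa}+t^{\rho'})$ for $t=2^{-j}$, and then for all $t\le1$ with a larger $C$. Since $\rho'$ may be arbitrarily close to $\rho$, Lemma~\ref{Lem:Axis}(a) gives $\tau\le\bt$.
\end{proof}

\subsection{Proofs for Section \ref{Sec:Minimax}}

Both theorems use the following construction. Write $\mc H=\mc H_a$, and let $C_0$ denote constants that depend only on $c_0$.

\medskip\noindent\emph{The base copula.} Remove from $c_0$ its mass on the sector $\{w>\lambda\}$, and renormalise to obtain a limit function $\tilde c$ with density $\varphi$. Fix $\lambda\in[1/2,1)$ so close to one that $\|\tilde c-c_0\|\le\delta/2$ and $\varphi\le2Ar^{\kappa_0-2}w^{\gamma-1}$. The identity $a(1-\gamma)=\kappa_0-\gamma$ gives three bounds:
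\begin{equation}\label{three}
\varphi\le\frac{2A}{r}\ \text{ on }\mc H,\qquad
\int\varphi\one_{\mc H}\,dy\le C_0,\qquad
\tilde c\bigl([0,r]^2\setminus\mc H\bigr)\le C_0r^a\quad(r\le\tfrac14).
\end{equation}
The first holds because $w\ge r^{a-1}$ on $\mc H$. For the second, the range $y<x$ contributes at most $2Ax^{\kappa_0-1}/\gamma$. The range $y>x$ contributes at most
\[
2Ax^{\gamma-1}\int_0^{x^{1/a}}y^{\kappa_0-\gamma-1}\,dy=\frac{2A}{\kappa_0-\gamma}.
\]
The same bound holds for the integral over $x$. The third quantity is at most $(4A/\gamma)\int_0^ru^{\kappa_0-1+\gamma(a-1)}du$, and $\kappa_0+\gamma(a-1)=a$.

Next to the horn place the band $\mc S=\{r\le1/4,\ r^a/2\le x\wedge y<r^a\}$. The density $r^{-1}\one_{\mc S}$ has marginal densities at most $1/2+(\log2)/a$, and gives mass $r^a/a$ to $[0,r]^2$. Put
\[
g_0=\ell_0\bigl(\varphi\one_{\mc H}+r^{-1}\one_{\mc S}\bigr).
\]
For small $\ell_0$, the marginal densities of $2g_0$ are at most $1/2$. For each density $g_j\le2g_0$ below, let $Q_j$ be its completion and $f_j$ the density of $Q_j$. By \eqref{three}, $|Q_0-\ell_0\tilde c|\le C_0\ell_0r^a$, so $Q_0\in\mc E_n$ for small $\ell_0$.

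\medskip\noindent\emph{A change of index.} Let $t=t_n\le1/4$ and $\Delta=\Delta_n>0$, with $\Delta\log n\to0$ and $t^{-\Delta}\to1$. Put
\[
g_1=\ell_0\bigl\{(1\wedge r/t)^\Delta\,\varphi\one_{\mc H}+r^{-1}\one_{\mc S}\bigr\},\qquad
e(r)=\bigl\{(r/t)^\Delta-1\bigr\}_+ .
\]
Let $c_1$ be the limit function of order $\kappa_0+\Delta$ with density $(1+\Delta/\kappa_0)r^\Delta\varphi$, and let $\ell_1=\ell_0t^{-\Delta}/(1+\Delta/\kappa_0)$. Then $\ell_1c_1$ has density $\ell_0(r/t)^\Delta\varphi$. The function $c_1$ satisfies (D) with the same $\gamma$, and $(\ell_1,c_1)\in\mc N_n$ for large $n$. Comparing densities and using \eqref{three},
\begin{equation}\label{member}
|Q_1-\ell_1c_1|\le C_0\ell_0r^a+\ell_0r^{\kappa_0}e(r),\qquad r\le1/4 .
\end{equation}

By the Cauchy--Schwarz inequality, each of the three terms in \eqref{fill} contributes at most $\int(g_1-g_0)^2/g_0$ to $\int(f_1-f_0)^2/f_0$. For the first two terms this uses $p_i/(1-p_i)\le1$. Under $\tilde c$ the variable $r$ has density $\kappa_0r^{\kappa_0-1}$, so
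\begin{equation}\label{chi}
\int\frac{(f_1-f_0)^2}{f_0}\le4\ell_0\Delta^2\int_0^t\log^2(t/r)\,\kappa_0r^{\kappa_0-1}\,dr=\frac{8\ell_0}{\kappa_0^2}\,\Delta^2t^{\kappa_0}.
\end{equation}
If $n\Delta^2t^{\kappa_0}$ is at most a small constant, the laws $Q_0^n$ and $Q_1^n$ are therefore within $1/4$ in total variation.

We use the two-point bound in the following form. If the data have laws within $1/2$ in total variation under two parameter values, then under one of them any estimator errs by at least half their distance, with probability at least $1/4$. Here the two values of $\eta$ differ by an amount of order $\Delta$.

\begin{proof}[\textbf{Proof of Theorem \ref{Thm:Uniform}}]
For a small constant $\sigma\in(0,\kappa_0\tau]$, put
\begin{equation}\label{tune}
\rho=\kappa_0\tau,\qquad t=n^{-1/(\kappa_0+2\rho)},\qquad\Delta=\sigma t^\rho=\sigma n^{-\tau/(1+2\tau)} .
\end{equation}
For large $n$ we have $\Delta\le\rho$, and convexity in the exponent gives
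\begin{equation}\label{ebound}
e(r)\le(\Delta/\rho)(r/t)^\rho=(\sigma/\rho)\,r^\rho .
\end{equation}
Since $\kappa_0+\rho\le a$, inequality \eqref{member} shows that $Q_1\in\mc U_n(\tau)$ for small $\ell_0$. Also $Q_0\in\mc U_n(\tau)$ and $n\Delta^2t^{\kappa_0}=\sigma^2$. The lower bound with known marginals follows from \eqref{chi}.

For the upper bound, put $N(j)=\#\{i:M_i\le j\}$ and $k=\lceil nt\rceil$, and let $j\in\{k,2k\}$. By Chebyshev's inequality, with probability at least $1-C/L^2$ the $j$th order statistics of both marginal samples lie between $t_\pm=(j/n)(1\pm L/\sqrt j)$. On this event $N(j)$ lies between the two binomial counts $\#\{i:U_i\vee V_i\le t_\pm\}$. By \eqref{envelope}, their means are
\[
n\ell(j/n)^\kappa\bigl\{1+O(L/\sqrt k+t^{\kappa_0+\rho-\kappa})\bigr\}.
\]
On $\mc N_n$ we have $t^\kappa\asymp t^{\kappa_0}$, and $nt^{\kappa_0}=t^{-2\rho}\le k$. A second use of Chebyshev's inequality gives $N(j)=n\ell(j/n)^\kappa\{1+O_p(t^\rho)\}$, uniformly over the class. The diagonal estimator $\log2/\log\{N(2k)/N(k)\}$ of \citet{Peng99}, set to one when undefined, therefore has error $O_p(t^\rho)$.
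\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm:Horn}}]
(i) The upper bound follows from Theorem~\ref{Thm:Uniform}. For the lower bound use \eqref{tune} with $\tau=\bt$, so that $\rho=a-\kappa_0$. The copula $Q_1$ is not homogeneous on the horn. We modify it into a copula $Q_2\in\mc E_n$ with the same index, and show that the law of $M=(M_1,\dots,M_n)$ changes by $o(1)$ in total variation.

\emph{Step 1: moving mass from the band to the horn.} Below the diagonal put
\[
d(x,y)=\ell_0\,e(x)\,\varphi(x,y)\,\one_{\mc H}(x,y)\,\one\{y<x\},\qquad\bar d(x)=\int d(x,y)\,dy .
\]
Let $\pi_x$ be the uniform density on $[x^a/2,x^a)$, and put $D(x,y)=d(x,y)-\bar d(x)\pi_x(y)$. Define $D^*$ in the same way above the diagonal, with the coordinates interchanged. Set $g_2=g_1+D+D^*$.

By \eqref{ebound}, $\bar d(x)\le C_0\ell_0\sigma x^{a-1}$. For small $\sigma$ we thus have $\bar d(x)\pi_x(y)\le\ell_0/(2x)$, and likewise above the diagonal. Hence $g_2\ge\ell_0/(2r)$ on $\mc S$. On $\mc H$ we have $g_2=\ell_0(r/t)^\Delta\varphi$, which is the density of $\ell_1c_1$. For large $n$ it follows that $0\le g_2\le2g_0$ and $|Q_2-\ell_1c_1|\le C_0\ell_0r^a$. So $Q_2\in\mc E_n$.

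\emph{Step 2: writing the change as a mixture of exchanges.} For $z=(x,y)$ and $z'=(x',y')$ put
\[
\psi_+(z,z')=2\,d(x,y)\,\pi_x(y')\,\one\{x'>\tfrac12\},\qquad
\psi_-(z,z')=2\,d(x,y')\,\pi_x(y)\,\one\{x'>\tfrac12\}.
\]
These differ by the exchange of $y$ and $y'$. Their difference has marginals
\[
\int(\psi_+-\psi_-)\,dz'=D(z),\qquad
\int(\psi_+-\psi_-)\,dz=-2\,\one\{x'>\tfrac12\}\int D(x,y')\,dx .
\]
Since $\int D(x,y)\,dy=0$, adding $D$ changes neither $p_1$ nor $\mu$ in \eqref{fill}. The second marginal above is therefore exactly the change that $D$ causes in \eqref{fill}. Define $\psi_\pm^*$ correspondingly above the diagonal, and let $\psi=\psi_+-\psi_-+\psi_+^*-\psi_-^*$. In the notation of Theorem~\ref{Thm:Exchange}, $D_1+D_2=f_2-f_1$.

\emph{Step 3: bounding $I$.} Let $f^s=(1-s)f_1+sf_2$. Where $\psi_+>0$ or $\psi_->0$, we have $f^s(z')\ge1$ by \eqref{fill}. In addition, $f^s(z)\ge\ell_0\varphi(z)$ where $\psi_+>0$, and $f^s(z)\ge\ell_0/(2x)$ where $\psi_->0$. We also have
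\[
\int\pi_x^2=2x^{-a},\qquad\int_0^x\varphi\,dy\le C_0x^{\kappa_0-1},\qquad\int_0^x\varphi^2\one_{\mc H}\,dy\le C_0x^{\kappa_0-2},
\]
the last by \eqref{three}. For both signs, therefore,
\[
\iint\frac{\psi_\pm^2}{f^s(z)f^s(z')}\,dz\,dz'\le C\int_t^{1/4}e(x)^2x^{\kappa_0-1-a}\,dx .
\]
The starred terms obey the same bound. For large $n$ we have $e(x)\le2\Delta\log(x/t)$ on $[t,1/4]$, so that
\[
I^2\le C\Delta^2\int_t^\infty\log^2(x/t)\,x^{-\rho-1}\,dx\le C\Delta^2t^{-\rho}=C\sigma^2t^\rho\longrightarrow0 .
\]

\emph{Step 4: the exchanges preserve $M$.} Let $G_1,G_2$ be the empirical distribution functions of the $U_i$ and of the $V_i$, and put
\[
\Omega=\bigl\{G_2(\lambda x)\le G_1(x)\text{ and }G_1(\lambda x)\le G_2(x)\text{ for all }x\in[t,1]\bigr\}.
\]
The process $G_j(x)/x$ is a reverse martingale. Doob's inequality gives, under every copula,
\[
P\Bigl(\sup_{\lambda t\le x\le1}|G_j(x)/x-1|>\varepsilon\Bigr)\le\frac1{n\lambda t\varepsilon^2}.
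\]
Take $\varepsilon=(1-\lambda)/(1+\lambda)$. Since $nt\to\infty$, we obtain $P(\Omega)\to1$ uniformly over all copulas.

On $\Omega$, an observation with $U_i\ge t$ and $V_i\le\lambda U_i$ has $S_i\le R_i$, so that $M_i=R_i$. Suppose that $\psi_+(z_i,z_j)>0$, where $z_i=(x,y)$ and $z_j=(x',y')$. Then
\[
y'<x^a\le y\le\lambda x,\qquad t<x<x' .
\]
Both observations thus satisfy these two inequalities before and after $y$ and $y'$ are exchanged. The exchange leaves $G_1$, $G_2$, $R_i$, $R_j$ and the ranks of all other observations unchanged. Consequently it preserves $\Phi=\one_\Omega\one\{M\in\mc A\}$ for every set $\mc A$. A change of variables gives $\iint\Phi\,\psi_+\,dz_i\,dz_j=\iint\Phi\,\psi_-\,dz_i\,dz_j$. The starred terms are treated in the same way, so \eqref{orth} holds.

Theorem~\ref{Thm:Exchange} now yields
\[
\sup_{\mc A}\bigl|P_{Q_1}(M\in\mc A)-P_{Q_2}(M\in\mc A)\bigr|\le2I+P_{Q_1}(\Omega^c)+P_{Q_2}(\Omega^c)\longrightarrow0 .
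\]
Together with \eqref{chi}, this shows that the laws of $M$ under $Q_0$ and $Q_2$ are eventually within $1/2$ in total variation. Both copulas belong to $\mc E_n$, and their orders differ by $\Delta=\sigma n^{-\bt/(1+2\bt)}$. The two-point bound proves (i).

(ii) For the lower bound take $t=1/4$ and $\Delta=\sigma n^{-1/2}$, with $\sigma$ small. Then $e(r)=0$ for $r\le1/4$, so $Q_1\in\mc E_n$ by \eqref{member}, and \eqref{chi} applies.

For the upper bound, fix a rectangle $B=(x_1,x_2]\times(y_1,y_2]\subset\mc H$ with $c_0(B)>0$. One exists because every rectangle bounded away from the axes can be scaled into $\mc H$. If $\delta\le c_0(B)/8$, then $Q(B)\ge\ell_0c_0(B)/4$ throughout $\mc E_n$. As $B/2\subset\mc H$, we have $Q(B)/Q(B/2)=2^\kappa$ exactly.

Let $\hat Q$ be the empirical distribution of the pairs $(R_i/n,S_i/n)$. For fixed $x$, the sets $\{i:R_i\le nx\}$ and $\{i:U_i\le x\}$ are nested, and their sizes differ by $O_p(\sqrt n)$. The same holds in the second coordinate. Hence $\hat Q-Q=O_p(n^{-1/2})$ at the corners of $B$ and $B/2$, uniformly over all copulas. The rank estimator
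\[
\hat\eta=\frac{\log2}{\log\{\hat Q(B)/\hat Q(B/2)\}},
\]
set to one when undefined, therefore has error $O_p(n^{-1/2})$ uniformly over $\mc E_n$.
\end{proof}

\end{document}
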